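# A Short Proof for Change-Point Estimation in High-Dimensional Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the error bound of Liu and Zhang (2019) for the location of a break in a latent factor model whose noise may be strongly cross-sectionally dependent. We give a short proof based on one maximal inequality and a deterministic comparison of subspaces. On the side of the weaker regime, and on both sides when the factor strengths agree, we obtain the square of the original probability bound. On the side of a strictly stronger regime our bound has a vanishing remainder, and a counterexample with independent, identically distributed noise shows that the original statement is false without one. Both one-sided convergence rates, and the rates for the loading spaces, hold for all factor strengths.

KEYWORDS: Change point estimation; factor model; high-dimensional time series; maximal inequality.

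## 1 Introduction

Large panels of time series arise in economics, finance and the environmental sciences, and factor models are a standard way to reduce their dimension. In the approximate factor model of Bai and Ng (2002), the factors are identified by their dominant share of the variance. In the model of Lam et al. (2011), they are identified as the only source of serial dependence, so the noise may be strongly correlated across the panel. In either setting the loadings may change during the sample, and the date of the change must then be estimated.

For approximate factor models, Baltagi et al. (2017) located the break by least squares, and Gurdogan and Menz (2026) gave a pathwise consistency criterion for a quasi-likelihood estimator. In the setting of Lam et al. (2011), Liu and Chen (2019) estimated a threshold by projecting lagged moment matrices onto the complements of preliminary loading space estimates. Liu and Zhang (2019), hereafter LZ, developed this method for a break in time, and Jia et al. (2026) proposed a variant based on canonical correlations.

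Our subject is Theorem 1 of LZ. All numbering and comments refer to the arXiv version; we have not compared it with the later journal version (Liu and Zhang, 2022). Their proof, the only one known to us, compares the sample criterion with a population criterion. It takes eight lemmas, including a fourth-moment expansion for mixing sequences, and relies on the eigenvector perturbation analysis of Lam et al. (2011).

We argue instead as follows. The criterion is small at the true date, hence also at the estimated date. The misclassified observations must therefore be nearly annihilated by the projection built for the wrong regime. Since the two loading spaces are separated, there can be only a few such observations. This argument needs no population criterion, no fourth-moment expansion and no distinct eigenvalues. It also holds simultaneously for all candidate dates, whereas LZ evaluate a bound proved for a fixed date at the random minimizer.

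Two ingredients are borrowed, and both are proved below in a few lines. One is the projection bound for a perturbed low-rank matrix, for which see Luo et al. (2020, Theorems 2 and 5). The other is a form of the maximal inequality of Rio (1995), whose method goes back to Garsia (1965).

Section 2 describes the estimators and states the results. Section 3 explains two respects in which the statement of LZ cannot be taken literally, and Section 4 concludes. Conditions and proofs are in the Appendix. The proof of the main theorem does not use Section 3.

## 2 The Model and Its Estimation

### 2.1 Factor Model with One Break

We observe $y_1,\dots,y_n\in\mathbb R^p$, where
$$
y_t=s_t+\varepsilon_t,\qquad 
s_t=\begin{cases}A_1x_{t,1},&t\le r_0\quad\text{(regime 1)},\\ A_2x_{t,2},&t>r_0\quad\text{(regime 2)}.\end{cases}
$$
The factor $x_{t,i}$ has fixed, known dimension $k_i$. The singular values of $A_i$ are of order $p^{(1-\delta_i)/2}$ for some $\delta_i\in[0,1]$, so a larger $\delta_i$ means a weaker regime. Put
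$$
\gamma_0=r_0/n,\qquad \lambda_i=p^{1-\delta_i},\qquad \theta_i=p^{\delta_i}n^{-1/2}.
$$
Let the columns of $Q_i$ be an orthonormal basis of the column space of $A_i$. For matrices $O_1,O_2$ with $q_1,q_2$ orthonormal columns, the distance between their column spaces is
$$
\mathcal D(O_1,O_2)=\{1-\operatorname{tr}(O_1O_1'O_2O_2')/\min(q_1,q_2)\}^{1/2}.
$$

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\sigma_k(\cdot)$ for the $k$th largest singular value. A time interval is a set of consecutive integers in $\{1,\dots,n\}$. The positive constants $c,C$ may change from line to line and do not depend on $n$, $p$ or $\epsilon$. Throughout, $n$ and $p$ are sufficiently large.

### 2.2 Estimating the Two Loading Spaces

Fix a maximal lag $h_0$. For a time interval $I$, place the lagged sample moments side by side in the $p\times ph_0$ matrix
$$
Y(I)=\frac1n\Big(\sum_{t,\,t+1\in I}y_ty_{t+1}',\ \dots,\ \sum_{t,\,t+h_0\in I}y_ty_{t+h_0}'\Big),\qquad S(I)=\mathrm E\,Y(I).
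$$
A fraction $\gamma$ splits the sample into $I_1(\gamma)=\{t\le\lfloor\gamma n\rfloor\}$ and $I_2(\gamma)=\{t>\lfloor\gamma n\rfloor\}$. Write $Y_i(\gamma)=Y(I_i(\gamma))$ and $S_i(\gamma)=S(I_i(\gamma))$.

The matrix used by LZ is $\widehat M_i(\gamma)=Y_i(\gamma)Y_i(\gamma)'$. Its $k_i$ leading orthonormal eigenvectors form the loading space estimator $\widehat Q_i(\gamma)$, and the other $p-k_i$ form $\widehat B_i(\gamma)$.

### 2.3 Estimating the Break Date

Suppose that $\gamma_0\in(\eta_1,\eta_2)$ for known constants $0<\eta_1<\eta_2<1$, and call an integer $r\in(\eta_1n,\eta_2n)$ a candidate. The interval $I_i(\eta_i)$ lies in regime $i$ and provides the preliminary estimate $\widehat B_i=\widehat B_i(\eta_i)$. The estimator of LZ is any minimizer $\widehat\gamma$ of
$$
\widehat G(\gamma)=\sum_{i=1}^2\|\widehat B_i'\widehat M_i(\gamma)\widehat B_i\|=\sum_{i=1}^2\|\widehat B_i'Y_i(\gamma)\|^2
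$$
over the fractions $\gamma=r/n$ with $r$ a candidate. Let
$$
\pi_1(\epsilon)=P(\widehat\gamma<\gamma_0-\epsilon),\qquad \pi_2(\epsilon)=P(\widehat\gamma>\gamma_0+\epsilon).
$$
Theorem 1 of LZ asserts that, if $\theta_1,\theta_2\to0$, then for $j=1,2$,
$$
\pi_j(\epsilon)\le C\theta_j/\epsilon\qquad(\epsilon>0).\tag{1}
$$

**Theorem 1.** *Suppose that the conditions of Appendix A.1 hold and that $\theta_1,\theta_2\to0$. For $\{i,j\}=\{1,2\}$ and all $\epsilon>0$,*
$$
\pi_j(\epsilon)\le C\theta_j^2/\epsilon^2+C\theta_i^2.\tag{2}
$$
*Consequently, (1) always holds up to the remainder $C\theta_i^2=o(1)$, and it holds without remainder whenever $\theta_i^2=O(\theta_j)$.*

If $\delta_j\ge\delta_i$, then (2) gives $\pi_j(\epsilon)\le C\theta_j^2/\epsilon^2$, the square of (1). This covers both sides when the strengths agree. For arbitrary strengths, (2) gives $\pi_j(K\theta_j)\le CK^{-2}+o(1)$, and hence
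$$
(\gamma_0-\widehat\gamma)^+=O_p(p^{\delta_1}n^{-1/2}),\qquad(\widehat\gamma-\gamma_0)^+=O_p(p^{\delta_2}n^{-1/2}).
$$
These are the two rates asserted by LZ. The same argument also yields their Theorem 2.

**Theorem 2.** *Under the assumptions of Theorem 1, $\mathcal D\{\widehat Q_l(\widehat\gamma),Q_l\}=O_p(p^{\delta_l}n^{-1/2})$ for $l=1,2$.*

## 3 Determining the Scope of the Original Bound

### 3.1 The Remainder Term

The remainder in (2) accounts for a failure of the preliminary estimate from the other regime. A larger remainder is implicit in LZ. Their Lemma 8 contains the term $\epsilon^2p^{2+\delta_1-2\delta_2}n^{-1/2}$. After division by the signal $\epsilon^2p^{2-2\delta_2}$, it contributes $\theta_1$ to the bound on $\pi_2(\epsilon)$, and this contribution is missing from their conclusion.

Higher moments of the noise make the remainder smaller.

**Proposition 1.** *In addition to the assumptions of Theorem 1, suppose that for some $q\ge2$ every coordinate of the noise satisfies $\mathrm E(|\varepsilon_{t,a}|^q\mid\mathcal G_{t-1})\le C$, with $\mathcal G_t$ as in Condition 3. Then (1) holds whenever $\theta_i^q=O(\theta_j)$.*

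For example, (1) holds on both sides for independent Gaussian noise if $\max(\theta_1,\theta_2)\le n^{-c}$ for some $c>0$. In general, however, a remainder is unavoidable.

**Proposition 2.** *There is a model satisfying the assumptions of Theorem 1, with $\delta_1=1$, $\delta_2=0$ and independent, identically distributed noise independent of the factors, for which $\pi_2(0.1)\ge cn^{-2/5}$. Since $\theta_2=n^{-1/2}$, the bound (1) fails.*

### 3.2 The Meaning of White Noise

Condition 3 of LZ asks for white noise uncorrelated with the factors. The proof of their Lemma 2 uses more: it invokes independence of the noise and the factors, and it evaluates moments of products as for serially independent noise. Our Condition 3 is weaker than this independence.

Mere uncorrelatedness would not even give consistency. Let $e_1,e_2,e_3$ be orthonormal, with all entries of $e_3$ equal to $p^{-1/2}$. Take $h_0=k_1=k_2=1$, $\gamma_0=1/2$, $A_i=e_i$, $x_{t,i}=1$ and $p=o(n^{1/2})$. With $\psi,\phi$ independent and uniform on $(0,2\pi)$, the noise
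$$
\varepsilon_t=\sqrt{2p}\,\cos(t\psi+\phi)\,e_3
$$
is centered and serially uncorrelated, and its coordinates have unit variance. Summing geometric series gives, almost surely and uniformly in $I$,
$$
nY(I)=\sum_{i=1}^2|I\cap I_i(\gamma_0)|\,e_ie_i'+p|I|\cos\psi\;e_3e_3'+O(p).
$$
Both preliminary leading eigenvectors are therefore $\pm e_3+O(1/n)$. It follows that $\widehat G(\gamma)\to1/4+\min(\gamma,1-\gamma)^2$ uniformly, and this limit is maximized at $\gamma_0$.

## 4 Conclusion

The error of the projection estimator is controlled by one random quantity, the largest deviation of $Y(I)$ from its mean. A second-moment bound for this quantity gives the rates of LZ for the break date and the loading spaces, with a quadratic tail in place of a linear one. The only part of (1) that we do not recover concerns the stronger regime when $\theta_i^2/\theta_j$ is unbounded, and in that range (1) is false in general.

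## Appendix A.1. Regularity Conditions

We keep the numbering of LZ. Condition 3 is discussed in Section 3.2, and the others follow from their assumptions. For a time interval $I$, define
$$
X_i(h,I)=\sum_{t,\,t+h\in I}\mathrm E(x_{t,i}x_{t+h,i}').
$$

**Condition 1.** The strong mixing coefficients of $(x_{t,1},x_{t,2})$ satisfy $\sum_{t\ge1}\alpha(t)^{1-2/\zeta}\le C$ for some $\zeta>2$.

**Condition 2.** The coordinates of the factors have uniformly bounded moments of order $4\zeta$.

**Condition 3.** Let $\mathcal G_t$ be generated by the whole factor process and by $\{\varepsilon_s:s\le t\}$. Then $\mathrm E(\varepsilon_t\mid\mathcal G_{t-1})=0$ and $\mathrm E(\|\varepsilon_t\|^2\mid\mathcal G_{t-1})\le Cp$.

**Condition 4.** For $i=1,2$, $c\lambda_i\le\sigma_{k_i}(A_i)^2\le\|A_i\|^2\le C\lambda_i$.

**Condition 5.** We have $\gamma_0\in(\eta_1,\eta_2)$. For each $\gamma\in[\eta_1,\eta_2]$ and $i=1,2$, some lag $h\le h_0$ satisfies $\sigma_{k_i}\{X_i(h,I_i(\gamma))\}\ge cn$.

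**Condition 6** of LZ concerns distinct positive eigenvalues. We need only its consequence $\operatorname{rank}A_i=k_i$, which is included in Condition 4.

**Condition 7.** $\mathcal D(Q_1,Q_2)\ge d$ for a constant $d>0$.

**Condition 8.** For each candidate $r<r_0-h_0$, there is a lag $h\le h_0$ such that the average of $\mathrm E(x_{t,1}x_{t+h,1}')$ over $r<t\le r_0-h$ has smallest singular value at least $c$. For each candidate $r>r_0+h_0$, the same holds for the average of $\mathrm E(x_{t,2}x_{t+h,2}')$ over $r_0<t\le r$.

## Appendix A.2. Lemmas and Proofs

Besides Weyl's inequality for singular values, we use three textbook facts.

* *Doob's inequality.* Matrix-valued martingale differences $D_t$ satisfy $\mathrm E\max_k\|\sum_{t\le k}D_t\|_F^2\le4\sum_t\mathrm E\|D_t\|_F^2$ (Hall and Heyde, 1980, Chapter 2, applied entrywise).
* *Davydov's inequality.* If $U,V$ are measurable with respect to $\sigma$-fields with mixing coefficient $\alpha$, then $|\operatorname{Cov}(U,V)|\le8\alpha^{1-2/\zeta}\|U\|_{L^\zeta}\|V\|_{L^\zeta}$ (Fan and Yao, 2003, Proposition 2.5).
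* Orthogonal projections $P,\widehat P$ of equal rank satisfy $\|P-\widehat P\|=\|(\mathbf I_p-\widehat P)P\|$ (Golub and Van Loan, 2013, Section 2.5).

Taking the maximum over all time intervals, put
$$
\Delta=\max_I\|Y(I)-S(I)\|+p/n.
$$

**Lemma 1.** $\mathrm E\Delta^2\le Cp^2/n$.

*Proof.* The lag-$h$ block of $n\{Y(I)-S(I)\}$ is a difference of two partial sums of
$$
y_t\varepsilon_{t+h}'+\varepsilon_ts_{t+h}'+\{s_ts_{t+h}'-\mathrm E(s_ts_{t+h}')\}.
$$
It suffices to show, for each of the three terms, that the largest squared norm of its partial sums has mean at most $Cnp^2$. The first two terms are martingale differences with respect to $\mathcal G_{t+h}$ and $\mathcal G_t$, respectively. Their mean squared Frobenius norms are at most $Cp^2$ by Conditions 2–4, so Doob's inequality applies.

For the third term, split the values of $t$ into the three ranges on which the regimes $i$ of $t$ and $j$ of $t+h$ are constant. On each range the term equals $A_i\{x_{t,i}x_{t+h,j}'-\mathrm E(x_{t,i}x_{t+h,j}')\}A_j'$, and $\|A_i\|\|A_j\|\le Cp$. Let $z_t$ be a fixed entry of the matrix in braces, and put $T_k=z_1+\dots+z_k$ and $T_0=0$. It remains to prove that $\mathrm E\max_{l\le k}T_l^2\le Ck$.

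If each $U_s$ is a function of $z_1,\dots,z_s$ with $|U_s|\le|z_s|$, then
$$
\sum_{s\le t}|\mathrm E(U_sz_t)|\le C.\tag{3}
$$
This follows from Conditions 1 and 2, using the Cauchy–Schwarz inequality for $t-s\le h$ and Davydov's inequality for $t-s>h$. The choice $U_s=z_s$ gives $\mathrm ET_k^2\le Ck$.

Now let $R_k=\max_{0\le l\le k}T_l-T_k$. Then $R_t=(R_{t-1}-z_t)^+$, so $U_t=R_t-R_{t-1}$ is also admissible in (3), and
$$
R_t^2-R_{t-1}^2\le z_t^2-2R_{t-1}z_t=z_t^2-2\sum_{s<t}U_sz_t.
$$
Taking expectations and summing gives $\mathrm ER_k^2\le Ck$. Hence $\max_{0\le l\le k}T_l=R_k+T_k$ has second moment at most $Ck$. The same argument applies to $-z_t$. ∎

The next two lemmas are deterministic, so they may be applied to random matrices and random intervals.

**Lemma 2.** *Let $B$ have $p$ rows and orthonormal columns.*

*(a) For adjacent time intervals $I,J$, $\|S(I\cup J)-S(I)-S(J)\|\le Cp/n$.*

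*(b) If $I$ lies in regime $i$, then $\operatorname{rank}S(I)\le k_i$ and $\|B'S(I)\|\le C\lambda_i(|I|/n)\|B'Q_i\|$.*

*(c) Suppose also that $I=I_i(\gamma)$ for some $\gamma\in[\eta_1,\eta_2]$, or that $I=(r,r_0]$ or $(r_0,r]$ for a candidate $r$. Then*
$$
\lambda_i(|I|/n)\|B'Q_i\|\le C\|B'S(I)\|+Cp/n.
$$

*Proof.* By Condition 3, $\mathrm E(y_ty_{t+h}')=\mathrm E(s_ts_{t+h}')$, which has norm at most $Cp$. At most $h$ pairs $(t,t+h)$ straddle the boundary between $I$ and $J$. This proves (a).

Write $A_i=Q_iL_i$, where the singular values of the square matrix $L_i$ are of order $\lambda_i^{1/2}$. If $I$ lies in regime $i$, the lag-$h$ block of $S(I)$ is $n^{-1}Q_iL_iX_i(h,I)L_i'Q_i'$. Since $\|X_i(h,I)\|\le C|I|$, we obtain (b). The same formula gives, for every $h$,
$$
n\|B'S(I)\|\ge c\lambda_i\|B'Q_i\|\,\sigma_{k_i}\{X_i(h,I)\}.
$$
For the intervals in (c), some $h$ satisfies $\sigma_{k_i}\{X_i(h,I)\}\ge c|I|-C$. This is trivial if $|I|\le h_0$. Otherwise it follows from Condition 5, or from Condition 8 after removing at most $h_0$ bounded summands. Since $\lambda_i\le p$, (c) follows. ∎

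**Lemma 3.** *Let $\gamma\in\{\eta_i,\gamma_0\}$ and let $Z$ be any $p\times ph_0$ matrix. If $B$ consists of orthonormal eigenvectors of $ZZ'$ for its $p-k_i$ smallest eigenvalues, then*
$$
\lambda_i\|B'Q_i\|\le C\|Z-S_i(\gamma)\|+Cp/n.
$$

*Proof.* Since $S_i(\gamma)$ has rank at most $k_i$, Weyl's inequality gives $\|B'Z\|=\sigma_{k_i+1}(Z)\le\|Z-S_i(\gamma)\|$. Therefore $\|B'S_i(\gamma)\|\le2\|Z-S_i(\gamma)\|$. Apply Lemma 2(c), noting that $|I_i(\gamma)|\ge cn$. ∎

**Proof of Theorem 1.** Lemma 3 with $\gamma=\eta_i$ and $Z=Y_i(\eta_i)$ gives
$$
\lambda_i\|\widehat B_i'Q_i\|\le C\Delta,\qquad i=1,2.\tag{4}
$$
By Lemma 2(b), $\|\widehat B_i'S_i(\gamma_0)\|\le C\Delta$. Hence $\widehat G(\widehat\gamma)\le\widehat G(\gamma_0)\le C\Delta^2$, and so also $\|\widehat B_i'S_i(\widehat\gamma)\|\le C\Delta$.

Suppose that $\widehat\gamma\ne\gamma_0$. The misclassified times form an interval $J$ of length $n|\widehat\gamma-\gamma_0|$. Let $j$ be its true regime and $i$ the other regime, so that $I_i(\widehat\gamma)=I_i(\gamma_0)\cup J$. Subtracting by means of Lemma 2(a) gives $\|\widehat B_i'S(J)\|\le C\Delta$. Lemma 2(c) then yields
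$$
\lambda_j\,|\widehat\gamma-\gamma_0|\,\|\widehat B_i'Q_j\|\le C\Delta.\tag{5}
$$

On the other hand, $\widehat B_i$ cannot be nearly orthogonal to both loading spaces. Let $P=Q_iQ_i'$ and $\widehat P=\mathbf I_p-\widehat B_i\widehat B_i'$. A trace computation, which also appears in Lemma 5 of LZ, gives
$$
\|(\mathbf I_p-P)Q_j\|^2\ge\|(\mathbf I_p-P)Q_j\|_F^2/k_j=1-\operatorname{tr}(Q_1Q_1'Q_2Q_2')/k_j\ge d^2.
$$
Consequently,
$$
d\le\|(\mathbf I_p-\widehat P)Q_j\|+\|\widehat P-P\|=\|\widehat B_i'Q_j\|+\|\widehat B_i'Q_i\|.\tag{6}
$$
By (4)–(6), the event whose probability is $\pi_j(\epsilon)$ implies
$$
d\le C\Delta\Big(\frac1{\epsilon\lambda_j}+\frac1{\lambda_i}\Big).
$$
Since $p/(\lambda_l\sqrt n)=\theta_l$, Markov's inequality and Lemma 1 give (2).

For the last assertion, note that (1) is trivial unless $\theta_j<\epsilon<1$. In that range, both $\theta_j^2/\epsilon^2$ and $\theta_j$ are at most $\theta_j/\epsilon$. ∎

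**Proof of Theorem 2.** By (4) and Lemma 1, with probability tending to one we have $\|\widehat B_i'Q_i\|\le d/2$ for $i=1,2$. On this event, (5) and (6) give $\lambda_j|J|/n\le C\Delta$, where $J$ is empty if $\widehat\gamma=\gamma_0$. Lemma 2(b) with $B=\mathbf I_p$ gives $\|S(J)\|\le C\Delta$.

For $l=1,2$, the intervals $I_l(\widehat\gamma)$ and $I_l(\gamma_0)$ differ by $J$. Thus $\|Y_l(\widehat\gamma)-S_l(\gamma_0)\|\le C\Delta$ by Lemma 2(a), and Lemma 3 yields
$$
\mathcal D\{\widehat Q_l(\widehat\gamma),Q_l\}=k_l^{-1/2}\|\widehat B_l(\widehat\gamma)'Q_l\|_F\le C\Delta/\lambda_l=O_p(\theta_l).\qquad∎
$$

**Proof of Proposition 1.** By (5), (6) and Lemma 1,
$$
\pi_j(\epsilon)\le C\theta_j/\epsilon+P(\|\widehat B_i'Q_i\|>d/2).
$$
Since $p/n=o(\lambda_i)$, Lemma 3 shows that the last event implies $\|Y_i(\eta_i)-S_i(\eta_i)\|\ge c\lambda_i$. Write this difference as $W+W^*$, where $W$ collects the products $\varepsilon_t\varepsilon_{t+h}'$.

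Every term of $W^*$ contains the matrix $A_i$, so the proof of Lemma 1 gives $\mathrm E\|W^*\|^2\le Cp\lambda_i/n$. For scalar martingale differences, the inequalities of Burkholder and Minkowski give $\|\sum D_t\|_{L^q}^2\le C\sum\|D_t\|_{L^q}^2$ (Hall and Heyde, 1980, Chapter 2). Each entry of $W$ therefore has $L^q$ norm at most $Cn^{-1/2}$, and $\mathrm E\|W\|_F^q\le C(p/\sqrt n)^q$. By Markov's inequality,
$$
P(\|\widehat B_i'Q_i\|>d/2)\le C\theta_in^{-1/2}+C\theta_i^q\le C\theta_j.
$$
As we may assume $\epsilon<1$, this proves (1). ∎

**Proof of Proposition 2.** *The model.* Let $p=\ell^2$ and $n=\ell^5$, where $\ell\to\infty$ through multiples of 10. Take $h_0=k_1=k_2=1$, $(\eta_1,\gamma_0,\eta_2)=(0.4,0.5,0.8)$ and $m=0.4n$. Choose orthonormal $e_1,e_2,e_3$ such that the entries of $e_2$ and $e_3$ are $\pm p^{-1/2}$.

Set $A_1=e_1$, $A_2=\sqrt p\,e_2$ and $x_{t,2}=1$. Set $x_{t,1}=x_t$, where $x_t=(-1)^t$ for $m<t\le r_0$ and $x_t=1$ otherwise. The noise is
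$$
\varepsilon_t=\sqrt n\,\xi_te_2+\sqrt{np}\,\omega_te_3,
$$
where all $\xi_t,\omega_t$ are independent, symmetric and $\{0,\pm1\}$-valued, with $P(\xi_t\ne0)=p/n$ and $P(\omega_t\ne0)=1/n$.

The noise covariance $p(e_2e_2'+e_3e_3')$ has entries bounded by 2. The sums in Condition 5 are at least $0.2n-1$, and the averages in Condition 8 are $\pm1$. Also $\mathcal D(Q_1,Q_2)=1$ and $\theta_1=\ell^{-1/2}\to0$. The remaining conditions, including Condition 6 of LZ, are immediate.

*A rare event.* Put $u_t=\sqrt p+\sqrt n\,\xi_t$, so that $|u_t|\ge\sqrt p$. Consider three independent events:

* $E_1$: $\xi_1=\xi_m=0$, $\sum_{t\le m}\xi_t=0$ and $|\sum_{t<m}\xi_t\xi_{t+1}|=1$.
* $E_2$: $\sum_{m<t\le r_0+1}|\xi_t|\le p/2$ and $\sum_{0.8n<t<n}u_tu_{t+1}\ne0$.
* $E_3$: exactly one $\omega_t$ is nonzero, and its time $\tau$ lies in $(0.6n,0.8n)$.

We have $P(E_3)\to0.2\exp(-1)$. The two sums in $E_2$ have means asymptotic to $0.1p$ and $0.2np$, and variances $O(p)$ and $O(np^2)$. Hence $P(E_2)\to1$.

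For $E_1$, let $N$ count the nonzero variables among $\xi_1,\dots,\xi_m$. It is binomial with mean $0.4p$, so with probability tending to $1/2$ it is even and lies in $[p/5,p]$. Given such an $N$, the nonzero positions avoid $1$ and $m$ and contain exactly one adjacent pair with probability
$$
(N-1)\binom{m-N-1}{N-1}\Big/\binom mN\sim\frac{N^2}{m},
$$
because $p^2/m\to0$. Independently, the signs sum to zero with probability $2^{-N}\binom N{N/2}\ge cN^{-1/2}$. Therefore
$$
P(E_1\cap E_2\cap E_3)\ge cp^{3/2}/n=cn^{-2/5}.
$$

*The estimator on this event.* Here $nY_1(\eta_1)=(m-1)e_1e_1'\pm ne_2e_2'$, and $Y_2(\eta_2)$ is a nonzero multiple of $e_2e_2'$. Thus both $\widehat B_1$ and $\widehat B_2$ span the orthogonal complement of $e_2$. They annihilate every $y_t$ with $t>r_0$ except $y_\tau$.

A split at $\tau$ omits the product $y_\tau y_{\tau+1}'$. With $a=\sum_{t<r_0}x_tx_{t+1}=0.3n-1$, it follows that
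$$
n^2\widehat G(\tau/n)=\Big\|\sum_{t\le r_0}x_ty_{t+1}\Big\|^2\le a^2+\big(p\sqrt n/2+\sqrt p\big)^2<a^2+np^2.
$$
For every candidate $r<\tau$, however,
$$
n\,e_1'Y_1(r/n)e_1=\sum_{t<\min(r,r_0)}x_tx_{t+1}\ge a,\qquad n\,|e_3'Y_2(r/n)e_2|=\sqrt{np}\,|u_{\tau+1}|\ge p\sqrt n.
$$
Hence $n^2\widehat G(r/n)\ge a^2+np^2$, and so $\widehat\gamma\ge\tau/n>\gamma_0+0.1$. ∎
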